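# Lyapunov-nonexpansive mappings that fix a line in $L^p$, $p\ne2$, and rearrangements

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $1<p<\infty$, $p\neq2$ and $q=p/(p-1)$. We describe the self-mappings of real $L^p$ that are nonexpansive in the sense of the Lyapunov functional and fix every point of some line. On a probability space, those that fix the constants are exactly the rearrangements, that is, the order-preserving equimeasurable mappings. For a general line, the mapping is a weighted rearrangement on the support of the direction of the line, and a norm-preserving mapping on the complement. If only two opposite unit vectors are assumed fixed, the same description holds on the ball of radius $\cos(\pi/\sqrt{pq})$. As an application, a closed affine subspace of a separable $L^p$, with more than one point, is the fixed point set of a Lyapunov-nonexpansive mapping if and only if it is the fixed space of a surjective linear isometry.

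## 1. Introduction and preliminaries

Wei and Zhou [1], and also Wei and Cho [2], approximate fixed points of mappings that do not increase Alber's Lyapunov functional [3]. In [1] the fixed point set of such a mapping is shown to be closed and convex. In a Hilbert space nothing more can be said, because every nonempty closed convex set is the fixed point set of its metric projection. What takes the place of the projection in $L^p$? In the simplest case, which mappings of this class leave a line fixed?

The answer is that, for $p\ne2$, such a mapping cannot move any point closer to the origin, and it can only rearrange values on the support of the line. Thus the class of [1] gives a metric characterization of the rearrangements of symmetrization theory. That rearrangements belong to the class is a form of the Hardy–Littlewood inequality. The converse is the main result, and we know of no earlier version of it. Linearity, monotonicity, surjectivity and weak continuity are not assumed.

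After some preliminaries, we prove the characterization and a local version that needs only two fixed points, and compare them with earlier rigidity theorems. We then apply them to fixed subspaces and to resolvents of maximal monotone operators.

Throughout, $(\Omega,\mu)$ is $\sigma$-finite and $E=L^p(\mu)$ is real, with $1<p<\infty$, $p\ne2$, and $E^*=L^q(\mu)$. Sets and functions are taken modulo null sets, and $c$ denotes a positive constant that may vary. Write $a^{\langle s\rangle}=|a|^s\operatorname{sgn}a$. The normalized duality mapping and the Lyapunov functional are
$$Jx=\|x\|^{2-p}x^{\langle p-1\rangle}\quad(J0=0),\qquad \varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The mapping $J$ is a homeomorphism, and $J^{-1}$ is the duality mapping of $E^*$. For $x,y\neq0$, with $\hat x=x/\|x\|$,
$$\varphi(x,y)=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\varphi(\hat x,\hat y). \tag{1.1}$$

**Definition 1.1** [1] A mapping $S:E\to E$ is *$\varphi$-nonexpansive* if $\varphi(Sx,Sy)\le\varphi(x,y)$ for all $x,y\in E$.

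If $\|Sx\|=\|x\|$ for all $x$, then $S$ is $\varphi$-nonexpansive exactly when
$$\int Sx\,(Sy)^{\langle p-1\rangle}d\mu\ \ge\ \int x\,y^{\langle p-1\rangle}d\mu\qquad(x,y\in E). \tag{1.2}$$

**Lemma 1.1** *If $S$ is $\varphi$-nonexpansive, then so is $S^*=JSJ^{-1}$ on $E^*$. Both $\operatorname{Fix}(S)$ and $J\operatorname{Fix}(S)$ are closed and convex.*

**Proof** The Lyapunov functional of $E^*$ satisfies $\varphi_*(Jy,Jx)=\varphi(x,y)$, which gives the first assertion. This duality is standard; see [4]. The rest is [1, Lemma 1.8] applied to $S$ and $S^*$. □

**Lemma 1.2** [1, Lemma 1.6] *Let $T:E\to2^{E^*}$ be maximal monotone, $r>0$ and $Q_r^T=(J+rT)^{-1}J$. If $y\in T^{-1}0$ and $x\in E$, then $\varphi(y,Q_r^Tx)+\varphi(Q_r^Tx,x)\le\varphi(y,x)$.*

Two functions on a probability space are *equimeasurable* if they have the same distribution.

**Lemma 1.3** (Plotkin [5], Rudin [6]; see Hardin [7] for real scalars) *Let $\nu$ be a probability measure, $1<s<2$ and $f,g\in L^s(\nu)$. If $\|f+t\|_s=\|g+t\|_s$ for all real $t$, then $f$ and $g$ are equimeasurable.*

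**Definition 1.2** (cf. [8]) Let $\nu$ be a probability measure. A mapping $R:L^p(\nu)\to L^p(\nu)$ is a *rearrangement* if $Ru$ is equimeasurable with $u$ for every $u$, and $u\le w$ implies $Ru\le Rw$.

Examples are composition with a measure-preserving transformation, the decreasing rearrangement on $[0,1]$, and polarization on a sphere. The next lemma is known in closely related settings [8, 9]. We prove the form we need.

**Lemma 1.4** *For every rearrangement $R$ there is a monotone measure-preserving set mapping $\sigma$ such that $\{Ru>t\}=\sigma\{u>t\}$ for all $u$ and $t$. Moreover, $R$ is $\varphi$-nonexpansive.*

**Proof** Suppose $\{u>t\}=\{w>t\}=A$. The set $\{R(u\wedge w)>t\}$ lies in both $\{Ru>t\}$ and $\{Rw>t\}$, and all three have measure $\nu(A)$. So they are one set $\sigma_tA$. For $s<t$, the function $s+(t-s+1)1_A$ shows that $\sigma_tA\subset\sigma_sA$, and the measures agree. Hence $\sigma_tA=\sigma A:=\{R1_A>0\}$, which is monotone in $A$.

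It follows that $\nu(\sigma A\cap\sigma B)\ge\nu(\sigma(A\cap B))=\nu(A\cap B)$, and so
$$\nu(Ru>s,\ Rw>t)\ge\nu(u>s,\ w>t).$$
Hoeffding's identity [10] states that
$$\operatorname{Cov}(X,Y)=\iint[\nu(X>s,Y>t)-\nu(X>s)\nu(Y>t)]\,ds\,dt$$
whenever $X$, $Y$ and $XY$ are integrable. Applied to $(u,w^{\langle p-1\rangle})$ and $(Ru,(Rw)^{\langle p-1\rangle})$, it gives (1.2). □

Let $Mx=\|x\|^{1-p/2}x^{\langle p/2\rangle}$, $M0=0$, be the homogeneous Mazur map. It is a norm-preserving bijection of $E$ onto $L^2(\mu)$. Put
$$\Phi(u,v)=\varphi(M^{-1}u,M^{-1}v),\qquad \alpha=\frac2{\sqrt{pq}},\qquad \kappa=\cos\frac{\alpha\pi}2=\cos\frac{\pi}{\sqrt{pq}} .$$
Since $p\ne2$, we have $\alpha<1$ and $\kappa>0$.

The following lemma is a version, for signed functions, of a familiar fact: the Amari divergences induce the Fisher metric, which is spherical in square-root coordinates [11]. See also [12] for Mazur maps and Bregman divergences.

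**Lemma 1.5** (i) *There are $c_1,c_2>0$ with $c_1\|u-v\|_2^2\le\Phi(u,v)\le c_2\|u-v\|_2^2$ for all $u,v\in L^2(\mu)$.*

(ii) *Let $w:[0,1]\to L^2(\mu)$ be Lipschitz and $r=\|w\|_2$. For almost every $t$ with $r(t)>0$,*
$$\lim_{h\to0}h^{-2}\Phi(w(t+h),w(t))=r'(t)^2+\alpha^2r(t)^2\|\hat w'(t)\|_2^2 .$$

**Proof** Let $K(a,b)=a^2/p+b^2/q-a^{\langle2/p\rangle}b^{\langle2/q\rangle}$. For $u,v\ne0$,
$$\Phi(u,v)=(\|u\|_2-\|v\|_2)^2+2\|u\|_2\|v\|_2\int K(\hat u,\hat v)\,d\mu . \tag{1.3}$$
By Young's inequality and Taylor's formula, $K(a,b)=k(a,b)(a-b)^2$. Here $k$ is positive, continuous and homogeneous of degree $0$ on $\mathbb R^2\setminus\{0\}$, with $k(a,a)=2/(pq)=\alpha^2/2$. So $k$ is bounded above and away from $0$. Comparison with
$$\|u-v\|_2^2=(\|u\|_2-\|v\|_2)^2+\|u\|_2\|v\|_2\|\hat u-\hat v\|_2^2$$
gives (i).

For (ii), the curves $r$, $\hat w$ and $|\hat w|$ are locally Lipschitz where $r>0$. Hence all three are differentiable at almost every such $t$; fix one. On the set $\{\hat w(t)=0\}$, the right and left derivatives of $|\hat w|$ are $|\hat w'(t)|$ and $-|\hat w'(t)|$. Thus $\hat w'(t)=0$ on that set.

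Now $h^{-2}(\hat w(t+h)-\hat w(t))^2\to\hat w'(t)^2$ in $L^1$. The factor $k(\hat w(t+h),\hat w(t))$ is bounded. Every sequence $h\to0$ has a subsequence along which this factor tends to $\alpha^2/2$ almost everywhere on $\{\hat w(t)\ne0\}$. So (ii) follows from (1.3) by dominated convergence. □

## 2. Characterization of the mappings that fix a line

In this section $e\in E$ is a unit vector, $\Omega_0=\{e\ne0\}$ and $\Omega_1=\Omega\setminus\Omega_0$. Let $\mu_e$ be the probability measure $|e|^p\mu$ on $\Omega_0$. Every element of $E$ is uniquely of the form $eu+v$ with $u\in L^p(\mu_e)$ and $v\in L^p(\Omega_1,\mu)$.

**Theorem 2.1** *For a mapping $S:E\to E$ the following are equivalent:*

(i) *$S$ is $\varphi$-nonexpansive and $\operatorname{Fix}(S)$ contains a line $x_0+\mathbb Re$;*

(ii) *$S$ is $\varphi$-nonexpansive and $\operatorname{Fix}(S)$ contains $\mathbb Re$;*

(iii) *there are a rearrangement $R$ of $L^p(\mu_e)$ and a norm-preserving $\varphi$-nonexpansive mapping $N$ of $L^p(\Omega_1,\mu)$ such that*
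$$S(eu+v)=e\,Ru+Nv\quad\text{for all }u,v. \tag{2.1}$$

**Proof** Surjective linear isometries preserve $\varphi$. After a change of density we may therefore assume $e=1_{\Omega_0}$ and $\mu(\Omega_0)=1$. Then $Je=Me=e$. The argument has five steps.

**Step 1.** *(iii) implies (ii), and (ii) implies (i).*

The mapping (2.1) preserves norms and fixes $\mathbb Re$. Inequality (1.2) holds for $R$ by Lemma 1.4 and for $N$ by assumption. Adding the two gives (1.2) for $S$. The second implication is trivial.

**Step 2.** *If $S$ is $\varphi$-nonexpansive and fixes $e$ and $-e$, then $\|Sx\|=\|x\|$ whenever $\|x\|\le\kappa$.*

By Lemma 1.1, $S$ fixes the segment $[-e,e]$. So we may assume $x\notin\mathbb Re$. The mapping $F=MSM^{-1}$ does not increase $\Phi$, and it is Lipschitz by Lemma 1.5(i).

For $u\in L^2(\mu)\setminus\{0\}$ let $\theta(u)\in[0,\pi]$ be the angle between $u$ and $e$, and put
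$$\zeta(u)=\|u\|_2\exp(i\alpha\theta(u)),\qquad\zeta(0)=0 .$$
The values of $\zeta$ lie in the sector $\Sigma=\{0\le\arg\le\alpha\pi\}$ of $\mathbb C$, which is convex because $\alpha<1$. The difference $|\theta(u)-\theta(v)|$ is at most the angle between $u$ and $v$, so $\zeta$ is $1$-Lipschitz.

Let $w$ be a Lipschitz curve, with $r=\|w\|_2$. Almost everywhere on $\{r>0\}$ we have $|(\theta\circ w)'|\le\|\hat w'\|_2$, and hence
$$|(\zeta\circ w)'|^2\le r'^2+\alpha^2r^2\|\hat w'\|_2^2 . \tag{2.2}$$
Almost everywhere on $\{r=0\}$ we have $(\zeta\circ w)'=0$.

Let $u=Mx$, and choose a unit vector $n\perp e$ with $\hat u=\cos\theta(u)\,e+\sin\theta(u)\,n$. Let $z$ be $e$ or $-e$. The segment from $\zeta(z)$ to $\zeta(u)$ lies in $\Sigma\setminus\{0\}$. Parametrize it affinely on $[0,1]$ as $r(t)\exp(i\alpha\vartheta(t))$, and put
$$w(t)=r(t)\big(\cos\vartheta(t)\,e+\sin\vartheta(t)\,n\big).$$
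This curve joins $z$ to $u$. For it, the limit in Lemma 1.5(ii) is the constant $|\zeta(u)-\zeta(z)|^2$. For the Lipschitz curve $F\circ w$ the limit is no larger. Applying (2.2) to $F\circ w$ and integrating, we get
$$|\zeta(Fu)-\zeta(z)|\le|\zeta(u)-\zeta(z)| . \tag{2.3}$$
This also holds for $z=0$, because $\varphi(0,Sx)\le\varphi(0,x)$.

The function $\xi\mapsto|\zeta(Fu)-\xi|^2-|\zeta(u)-\xi|^2$ is affine on $\mathbb C$. By (2.3) it is nonpositive at $0$, $1$ and $\exp(i\alpha\pi)$, hence on the triangle with these vertices. That triangle contains every $\xi\in\Sigma$ with $|\xi|\le\kappa$. Taking $\xi=\zeta(u)$ gives $\zeta(Fu)=\zeta(u)$, and so $\|Sx\|=\|x\|$.

**Step 3.** *Under (ii), $S$ preserves norms, and the restrictions of $x$ and $Sx$ to $\Omega_0$ are equimeasurable.*

Apply Step 2 to the mappings $x\mapsto\lambda^{-1}S(\lambda x)$, $\lambda>0$. This shows that $S$ preserves all norms, so
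$$\langle Sx,JSy\rangle\ge\langle x,Jy\rangle\qquad(x,y\in E).$$
The choices $x=\pm e$ give $\langle e,JSy\rangle=\langle e,Jy\rangle$. Hence, for $y=x+te$,
$$\|Sx+te\|\,\|y\|\ge\langle Sx+te,JSy\rangle\ge\langle x+te,Jy\rangle=\|y\|^2 .$$
The same argument applies to $S^*$. Thus, for all real $t$,
$$\|Sx+te\|_p\ge\|x+te\|_p,\qquad\|JSx+te\|_q\ge\|Jx+te\|_q . \tag{2.4}$$

We show that these two families of inequalities, for any two vectors $x$ and $y=Sx$ of equal norm, force equimeasurability on $\Omega_0$. This statement is homogeneous and symmetric in $p$ and $q$. So assume $p>2$ and $\|x\|=\|y\|=1$, and put $f=x^{\langle p-1\rangle}$, $g=y^{\langle p-1\rangle}$.

As $t\to\infty$,
$$t^{2-p}\big(|t+a|^p+|t-a|^p-2t^p\big)\to p(p-1)a^2,$$
and for $t\ge1$ the left side is bounded by $c(a^2+|a|^p)$. Add the $p$-th powers of the first inequality in (2.4) at $t$ and $-t$, multiply by $t^{2-p}$, and let $t\to\infty$. The contribution of $\Omega_1$ disappears, and we obtain
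$$\int_{\Omega_0}y^2\ge\int_{\Omega_0}x^2 . \tag{2.5}$$

Next let $B(t)=\|g+te\|_q^q-\|f+te\|_q^q$, which is nonnegative by (2.4). For $t>0$ put
$$\psi_t(a)=2|a|^q+2t^q-|t+a|^q-|t-a|^q .$$
Since $1<q<2$, we have $0<\psi_t(a)\le2\min(|a|^q,t^q)$ for $a\ne0$, and $\psi_t(a)\to2|a|^q$ as $t\to\infty$. Since $\|f\|_q=\|g\|_q$,
$$B(t)+B(-t)=\int_{\Omega_0}\big(\psi_t(f)-\psi_t(g)\big). \tag{2.6}$$
Take $s=2q/p\in(0,q)$, so that $|f|^s=x^2$ and $|g|^s=y^2$. By homogeneity, $\int_0^\infty\psi_t(a)t^{s-q-1}dt=c|a|^s$ with $0<c<\infty$. By (2.5) and (2.6),
$$0\le\int_0^\infty\big(B(t)+B(-t)\big)t^{s-q-1}dt=c\int_{\Omega_0}(x^2-y^2)\le0 .$$
As $B$ is continuous, $B\equiv0$.

Letting $t\to\infty$ in (2.6), we see that $f$ and $g$ have equal norms on $\Omega_0$, hence also on $\Omega_1$. Therefore $\int_{\Omega_0}|f+t|^q=\int_{\Omega_0}|g+t|^q$ for all $t$. By Lemma 1.3, $f$ and $g$ are equimeasurable on $\Omega_0$, and so are $x$ and $y$.

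**Step 4.** *(ii) implies (iii).*

By Step 3, $S$ preserves the norms of the parts on $\Omega_0$ and $\Omega_1$ separately. So it restricts to self-mappings $R$ of $L^p(\Omega_0)$ and $N$ of $L^p(\Omega_1)$.

Write $S(u+v)=u'+v'$ according to this decomposition. Inequality (1.2) with $x=u+v$ and $y=u$ gives $\int u'(Ru)^{\langle p-1\rangle}\ge\|u\|^p$. Also $\|u'\|=\|Ru\|=\|u\|$. The equality case of Hölder's inequality yields $u'=Ru$. Likewise $v'=Nv$. It remains to show that $R$ preserves order.

By equimeasurability, $R1_A=1_{\sigma A}$ for a set $\sigma A$ with $\mu(\sigma A)=\mu(A)$. Taking $y=1_A$ in (1.2) gives
$$\int_{\sigma A}Ru\ge\int_Au .$$
For $u=1_{A'}$ with $A\subset A'$, this shows $\sigma A\subset\sigma A'$. For general $u$ and $A=\{u>t\}\subset\Omega_0$, it shows
$$\int_{\sigma A}(Ru-t)\ge\int_{\Omega_0}(u-t)^+=\int_{\Omega_0}(Ru-t)^+ .$$
Hence $\{Ru>t\}\subset\sigma A$, and the two sets have equal measure. So $\{Ru>t\}=\sigma\{u>t\}$ with $\sigma$ monotone, and $R$ preserves order.

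**Step 5.** *(i) implies (ii).*

Put $D=\operatorname{Fix}(S)$ and $C=JD$. Both are closed and convex by Lemma 1.1. Since $D$ contains $x_0+\mathbb Re$, we have $D+\mathbb Re=D$. Since $J(x_0+te)/|t|\to\pm e$ as $t\to\pm\infty$, we also have $C+\mathbb Re=C$.

From these properties alone we shall deduce $0\in D$, which suffices. They are symmetric in $p$ and $q$, so assume $p>2$. Put $\gamma=2-q\in(0,1)$.

*(a) Reduction.* At $z\ne0$ the directional derivative of $J$ is
$$J'(z)h=(p-1)\|z\|^{2-p}|z|^{p-2}h-(p-2)\|z\|^{-2}\langle h,Jz\rangle Jz . \tag{2.7}$$
For $x\in D$, the points $J(x+te)-te\in C$ converge to $J'(e)x$ as $t\to\infty$. Hence $(p-1)ex\in C$.

In particular, $C$ contains a function that vanishes off $\Omega_0$. Intersecting $C$ and $D$ with the spaces of such functions, we may assume $\Omega=\Omega_0$ and $e=1$. Then $(p-1)D\subset C$.

Conversely, let $h\in C\cap L^p$. Since $|(1+a)^{\langle q-1\rangle}-1|\le c|a|$, dominated convergence gives
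$$J^{-1}(h+t)-t\to(q-1)h+\gamma\int h\quad\text{in }L^p\text{ as }t\to\infty .$$
So $(q-1)h\in D$. As $(p-1)(q-1)=1$, we have proved
$$C\cap L^p=(p-1)D .$$

Let $y$ be the element of least norm in $D$, and suppose $y\ne0$. Consider the two pairs
$$(g,r)=(Jy,\,q)\qquad\text{and}\qquad(g,r)=((p-1)y,\,p).$$
In each case $g$ minimizes the $L^r$ norm on $C\cap L^r$. Minimizing over translates gives $\int y=\int Jy=0$. So in each case $\int g=\int g^{\langle r-1\rangle}=0$. We claim that for both pairs
$$g\in L^{r+\beta}\ \text{ for all }0<\beta<1,\qquad g\notin L^{r+1+\gamma}. \tag{2.8}$$

*(b) An identity for the minimizers.* Fix $t\in\mathbb R$ and let $z=J^{-1}(g+t)$, a nonzero element of $D$. The curve $s\mapsto J(z+s)-t$ lies in $C$ and equals $g$ at $s=0$. Since $|z|^{p-1}\in L^r$, the curve lies in $L^r$ and is differentiable there, by dominated convergence. By (2.7) its derivative at $0$ is
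$$(p-1)\Big(\|g+t\|_q^{-\gamma}|g+t|^\gamma-\gamma t\,\|g+t\|_q^{-2}(g+t)\Big).$$
By minimality this derivative is annihilated by $g^{\langle r-1\rangle}$. That is,
$$\frac{\int|g+t|^\gamma g^{\langle r-1\rangle}}{\int|g|^r}=\frac{\gamma t}{\int|g+t|^q}. \tag{2.9}$$

Equip $\Omega$ with the probability measure $|g|^r\mu/\int|g|^r$. Let $Z=U|g|$, where $U$ is an independent variable, uniform on $[0,1]$. For $\beta>0$, the moment $\mathbb EZ^\beta$ is finite exactly when $g\in L^{r+\beta}$. For $a,t>0$,
$$\frac{(t+a)^\gamma-|t-a|^\gamma}{a}=\int_0^1\partial_t\big[(t+sa)^\gamma+|t-sa|^\gamma\big]\,ds .$$
Subtracting (2.9) at $-t$ from (2.9) at $t$, we obtain for $t>0$
$$\mathbb E\,\partial_t\big[2t^\gamma-(t+Z)^\gamma-|t-Z|^\gamma\big]=\rho(t):=\gamma t\sum_\pm\Big(\frac1{t^q}-\frac1{\int|g\pm t|^q}\Big). \tag{2.10}$$

Since $\int g=0$ and $g\neq0$, we have $t^q<\int|g\pm t|^q\le t^q+c$. The lower bound is Jensen's inequality. The upper bound follows from $|t+a|^q\le t^q+qt^{q-1}a+c|a|^q$. Thus
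$$0<\rho(t)\le c\,t^{\gamma-1}\min(1,t^{-q}),$$
and both $\rho$ and $t^{1-\gamma}\rho$ are integrable on $(0,\infty)$.

*(c) Proof of (2.8).* Integrate (2.10) over $(0,b)$. Fubini's theorem applies because $\int_0^b|t\pm Z|^{\gamma-1}dt$ is bounded independently of $Z$. We get
$$\int_0^b\rho=\mathbb E\big[2b^\gamma+2Z^\gamma-(b+Z)^\gamma-|b-Z|^\gamma\big].$$
The bracket lies in $[0,4Z^\gamma]$ and tends to $2Z^\gamma$ as $b\to\infty$. Fatou's lemma gives $\mathbb EZ^\gamma<\infty$, and dominated convergence then gives $\int_0^\infty\rho=2\,\mathbb EZ^\gamma$. Hence
$$\int_b^\infty\rho=\mathbb E\big[(b+Z)^\gamma+|b-Z|^\gamma-2b^\gamma\big].$$
A second integration yields
$$(1+\gamma)\int_0^\infty\min(t,b)\rho(t)\,dt=\mathbb E\,\Delta_b(Z), \tag{2.11}$$
where $\Delta_b(a)=(b+a)^{1+\gamma}+(b-a)^{\langle1+\gamma\rangle}-2b^{1+\gamma}$.

For $a\ge0$ we have $\Delta_b'(a)=(1+\gamma)((b+a)^\gamma-|b-a|^\gamma)$. So $\Delta_b$ is nondecreasing, $0\le\Delta_b(a)\le2^\gamma a^{1+\gamma}$, and $\Delta_b(a)\to0$ as $b\to\infty$.

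If $\mathbb EZ^{1+\gamma}$ were finite, the right side of (2.11) would tend to $0$. But the left side is positive and nondecreasing in $b$. This proves the second part of (2.8).

Since $\min(t,b)\le b^\gamma t^{1-\gamma}$, the left side of (2.11) is at most $cb^\gamma$. The right side is at least $\Delta_b(b)\,\mathbb P(Z\ge b)$, and $\Delta_b(b)=(2^{1+\gamma}-2)b^{1+\gamma}$. So $\mathbb P(Z\ge b)\le c/b$, which proves the first part of (2.8).

*(d) Conclusion.* The first pair gives $Jy\in L^{q+1-\gamma^2}$. Now $|y|$ is a multiple of $|Jy|^{1-\gamma}$, and
$$(1-\gamma)(p+1+\gamma)=q+1-\gamma^2 .$$
So $y\in L^{p+1+\gamma}$, contrary to (2.8) for the second pair. Therefore $y=0$, and the theorem is proved. □

Taking $e=1$, we obtain the following.

**Corollary 2.1** *Let $\mu$ be a probability measure. A mapping $S:L^p(\mu)\to L^p(\mu)$ is a rearrangement if and only if it is $\varphi$-nonexpansive and fixes the constant functions.*

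**Remark 2.1** The closest earlier results known to us are of three kinds.

- The theorems of Lamperti [13], Plotkin [5] and Rudin [6] obtain structure or equimeasurability for *linear isometries*. Step 3 replaces the norm identities in Lemma 1.3 by one-sided inequalities for two conjugate exponents. Even integers $p>2$ need no exception.
- Crandall and Tartar [14] showed that an integral-preserving mapping on a sublattice of $L^1$ preserves order if and only if it is $L^1$-nonexpansive. There the conservation law is a hypothesis, and the distribution need not be preserved. In Corollary 2.1 both order and distribution are conclusions.
- Bianchi, Gardner, Gronchi and Kiderlen [8, Theorem 5.8] showed that monotonicity and $L^p$-contraction are equivalent for mappings already assumed equimeasurable and pointwise with respect to a hyperplane. Neither assumption is made here.

Two fixed points already give the same conclusion near the origin.

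**Theorem 2.2** *Let $S:E\to E$ be $\varphi$-nonexpansive, and suppose it fixes $ae$ and $-be$ for some $a,b>0$. Then on the ball*
$$\|x\|\le\min(a,b)\cos\frac{\pi}{\sqrt{pq}}$$
*it coincides with a mapping of the form described in Theorem 2.1(iii).*

**Proof** By Lemma 1.1 and scaling, assume that $S$ fixes $[-e,e]$ and $\min(a,b)=1$. By Step 2, $S$ preserves norms on the ball of radius $\kappa$. For $x\ne0$ in this ball and $0<\lambda<1$,
$$\varphi(Sx,S(\lambda x))\le\varphi(x,\lambda x)=(\|Sx\|-\|S(\lambda x)\|)^2 .$$
So $S(\lambda x)=\lambda Sx$ by (1.1). Thus $S$ agrees on the ball with a positively homogeneous mapping $\tilde S:E\to E$.

Any two points can be scaled into the ball, so $\tilde S$ is $\varphi$-nonexpansive. It fixes $\mathbb Re$, and Theorem 2.1 applies. □

**Remark 2.2** The following examples show the role of the hypotheses.

- For $p=2$, the orthogonal projection onto $\mathbb Re$ is a counterexample to both theorems when $\dim E\ge2$.
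- A half-line of fixed points is not enough, since $x\mapsto\|x\|e$ is $\varphi$-nonexpansive by (1.1). The same example on $\Omega_1$ shows that $N$ need not preserve distributions.
- By (1.1), the radial retraction onto the unit ball is $\varphi$-nonexpansive. So the factor $\kappa$ in Theorem 2.2 cannot be replaced by a number larger than $1$, while $\kappa\to1$ as $p\to1$ or $p\to\infty$. We do not know the best factor for a given $p$.
- The rigidity is not due to a shortage of mappings. By Lemma 1.5(i), $M^{-1}FM$ is $\varphi$-nonexpansive for every $F:L^2\to L^2$ with Lipschitz constant at most $\sqrt{c_1/c_2}$.

## 3. Applications

We first determine the affine subspaces that occur as fixed point sets. Singletons always occur, through constant mappings.

**Theorem 3.1** *Let $\Omega$ be a standard Borel space, which covers every separable $L^p$ up to isometry. Let $V\subset E$ be a closed affine subspace with more than one point. Then $V=\operatorname{Fix}(S)$ for some $\varphi$-nonexpansive $S:E\to E$ if and only if $V$ is the fixed space of a surjective linear isometry of $E$.*

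**Proof** Sufficiency is clear. Suppose $V=\operatorname{Fix}(S)$. By Theorem 2.1, $0\in V$.

Choose a unit vector $e\in V$ whose support contains the support of every element of $V$. To obtain one, take a sequence $(x_n)$ dense in the unit sphere of $V$ and independent variables $\xi_n$ uniform on $[0,1]$. By Fubini's theorem, $\sum2^{-n}\xi_nx_n$ almost surely has the required support.

Theorem 2.1 gives $V=e\operatorname{Fix}(R)$. Put $\nu=\mu_e$, let $\sigma$ be the set mapping of Lemma 1.4, and let $\mathcal G=\{A:\sigma A=A\}$.

This family is closed under finite unions, because $\sigma$ is monotone and preserves measure. It is closed under complements and increasing limits, because $\operatorname{Fix}(R)$ is a closed subspace containing $1$. So $\mathcal G$ is a $\sigma$-algebra and $\operatorname{Fix}(R)=L^p(\mathcal G,\nu)$.

For $G\in\mathcal G$ and any $A$, we have $\sigma(A\cap G)\subset\sigma A\cap G$ and $\sigma(A\setminus G)\subset\sigma A\setminus G$. Hence $\nu(\sigma A\cap G)=\nu(A\cap G)$. Therefore $u$ and $Ru$ have the same conditional distribution given $\mathcal G$.

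Let $\nu_\omega$ be the conditional measures of $\nu$ given $\mathcal G$, and put $m(\omega)=\nu_\omega(\{\omega\})$. Fix $s>0$ and let $A=\{m\ge s\}$. Choose a bounded injective Borel function $u$ with $\{u>0\}=A$.

For almost every $\omega\in A$, the number $Ru(\omega)$ is an atom of mass at least $s$ of the $\nu_\omega$-distribution of $Ru$. This is also the $\nu_\omega$-distribution of $u$. Since $u$ is injective, $Ru(\omega)\in u(A)$, so $Ru(\omega)>0$. Thus $A\subset\sigma A$, and $A\in\mathcal G$.

It follows that $m$ is $\mathcal G$-measurable. So almost every $\nu_\omega$ is either nonatomic or uniform on a finite set.

By Rokhlin's classification of measurable partitions [15], $\Omega_0$ is then a countable union of sets in $\mathcal G$, each of the following form. It is isomorphic to the product of a base space with the circle or with a uniform finite space, and $\mathcal G$ is the $\sigma$-algebra of the base. Apply an irrational rotation or a cyclic permutation in the second factor. This gives a $\nu$-preserving automorphism $\tau$ whose invariant sets form $\mathcal G$. The mapping
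$$eu+v\mapsto e\,(u\circ\tau)-v$$
is a surjective linear isometry with fixed space $V$. □

**Remark 3.1** Every line through the origin is convex, has a convex image under $J$, and is the range of a norm-one projection. Yet the line spanned by $(1,2)$ in two-dimensional $\ell^p$ is not the fixed point set of a $\varphi$-nonexpansive mapping, as the next result shows. So the necessary conditions of Lemma 1.1 are not sufficient.

**Theorem 3.2** *Let $E$ be $\ell^p$, of finite or countable dimension. Let $e\in E$ have nonzero coordinates with pairwise distinct absolute values, and let $S:E\to E$ be $\varphi$-nonexpansive. If $S$ fixes every point of a line parallel to $e$, then $S$ is the identity. If $S$ fixes $e$ and $-e$, then $Sx=x$ for $\|x\|\le\kappa\|e\|$.*

**Proof** By Theorems 2.1 and 2.2, it suffices to show that the identity is the only rearrangement $R$ for atoms of masses $m_1>m_2>\cdots$.

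Let $u$ be injective. The value $(Ru)_1$ is an atom of mass at least $m_1$ of the distribution of $u$. So it equals $u_1$, and no other coordinate of $Ru$ takes this value. Induction gives $Ru=u$. Every set is of the form $\{u>0\}$ for a bounded injective $u$, so $R$ is the identity by Lemma 1.4. □

Finally, we turn to the resolvents used in the schemes of [1]. In a Hilbert space all of them are nonexpansive.

**Theorem 3.3** *Let $T:E\to2^{E^*}$ be maximal monotone, and suppose that $Q_r^T$ is $\varphi$-nonexpansive for some $r>0$. If $T^{-1}0$ contains a line, then $T=0$. If $T^{-1}0$ contains $z$ and $-z$, then it contains the ball of radius $\kappa\|z\|$ about the origin.*

**Proof** We have $\operatorname{Fix}(Q_r^T)=T^{-1}0$. In both cases this set contains $0$, by Theorem 2.1 and Lemma 1.1 respectively. Lemma 1.2 with $y=0$ gives
$$\varphi(Q_r^Tx,x)\le\|x\|^2-\|Q_r^Tx\|^2 .$$
By Theorems 2.1 and 2.2, the right side vanishes on $E$ in the first case and on the stated ball in the second. At these points $Q_r^Tx=x$, that is, $0\in Tx$. In the first case $T$ extends the zero operator, which is maximal monotone, so $T=0$. □

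**Remark 3.2** Let $f$ be a nonconstant proper lower semicontinuous convex function on $E$ with a line of minimizers. By Theorem 3.3, none of the resolvents $Q_r^{\partial f}$ is $\varphi$-nonexpansive. In particular, the generalized projection onto a proper closed convex subset of $E$ that contains a line is never $\varphi$-nonexpansive.
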